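# Event-Triggered Pinning Impulsive Control of Complex Networks: Near-Minimal Impulse Rates and the Effect of Small Actuation Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares the number of impulses generated by node-wise event-triggered pinning control with the fewest that any timing rule needs for the same gain and decay rate. We consider connected undirected networks with identity inner coupling, a common gain $d\in(0,1)$, and the usual spectral pinning condition. The node dynamics are Lipschitz, with a constant linearization that is normal on its slow modes. Under explicit bounds on the initial state and the actuation delay $\tau$, the threshold-weighted impulse rate is at most $(1+O(\tau))\,d^{-1}\ln\frac1{1-d}$ times the worst-case rate of the best centralized delay-free policy. At $\tau=0$, this factor is independent of the network and cannot be lowered. For fully pinned, strongly coupled scalar linear networks with positive initial states, a small delay can synchronize the events and bring the rate arbitrarily close to the optimum.

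## 1. Introduction

Networks of coupled dynamical systems describe power grids, neural populations, and teams of autonomous agents. Their size makes economy of actuation a central concern. Pinning control acts on only some of the nodes (see, e.g., [4]), and impulsive control acts only at isolated instants (see, e.g., [5]). Event-triggering lets the state determine those instants (see, e.g., [3, 6]).

Zhang [2] combined these ideas in a particularly simple scheme: a pinned node requests an impulse when its own state reaches an exponentially decaying threshold. Astri, Saleem, and Zhang [1] added a delay between each request and its execution, and gave stability conditions and a lower bound on inter-event times. The motivation for the scheme is to save impulses. However, no node knows the graph, the node dynamics, or the actions of the other nodes, so it is not clear that the scheme is economical.

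In other settings, event-triggering can outperform periodic control [7], fail to improve on it [8], or perform worse when there are many agents [9]. To our knowledge, the scheme of [1, 2] has not been compared with the best possible impulse schedule. We therefore ask: *how many more impulses does the node-wise trigger use than a central planner who knows everything?*

For the class of networks specified below, the answer without delay is a factor of at most
$$\frac1d\ln\frac1{1-d}=1+\frac d2+O(d^2),$$
and this constant is sharp. It does not depend on the number of nodes, the edge weights, the coupling strength, or the pinned set. A small actuation delay multiplies the bound by an explicit factor $1+O(\tau)$, whose constant does depend on the network. On the networks that prove sharpness, a small delay can reduce the number of impulses to nearly the optimum.

The static optimization problem underlying the analysis, diagonal stabilization of a Metzler matrix at least cost, is well studied [10–12]. Our lower bound uses the logarithmic test function associated with the Donsker–Varadhan formula [13], and is related to the averaging inequality of [14]. The new point is that the decentralized trigger attains this optimum up to a sharp constant without computing it. Synchronization by delay is known for pulse-coupled oscillators [15]. Here we quantify its effect on control cost.

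Section 2 formulates the problem, and Section 3 contains the results and proofs. Section 4 evaluates the bounds for the Chua network of [1], and Section 5 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $D^+$ for the upper right Dini derivative. Vector inequalities are componentwise, and inequalities between symmetric matrices refer to quadratic forms. A matrix is Metzler if its off-diagonal entries are nonnegative. We set $\varphi(d)=-\ln(1-d)$.

## 2. Preliminaries

Consider the network of [1] with identity inner coupling and initial time zero:
$$\dot x_j=f(t,x_j)+c\sum_{m=1}^Na_{jm}x_m,\qquad x_j\in\mathbb R^n,\quad j=1,\dots,N.\tag{1}$$
Here $c>0$, and $A=(a_{jm})$ is a symmetric Metzler matrix with zero row sums whose graph is connected. Nodes $1,\dots,l$ are pinned, and $A_{22}$ is the block of $A$ belonging to the other nodes. Let $V_j=\|x_j\|^2$ and $V=\sum_jV_j$.

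An event of pinned node $i$ at time $t_k^{(i)}$ produces the delayed jump
$$\Delta x_i(t_k^{(i)}+\tau)=-d_ix_i(t_k^{(i)}),\qquad d_i\in(0,1),\quad\tau\ge0.\tag{2}$$
States are left continuous. Given $\alpha_i,\beta>0$, the event times are
$$t_{k+1}^{(i)}=\inf\{t>t_k^{(i)}+\tau:\ V_i(t)\ge\alpha_ie^{-\beta t}\},\tag{3}$$
where the infimum for the first event is taken over $t>0$.

The following assumptions are in force throughout.

**Assumption 1.** The function $f$ is continuous and $L$-Lipschitz in $x$, with $f(t,0)=0$ and $x^Tf(t,x)\le\gamma\|x\|^2$.

**Assumption 2.** There are a constant matrix $J$ and a constant $L_2$ such that $\|f(t,x)-Jx\|\le L_2\|x\|^2$ for all $t,x$. The largest real part $\lambda$ of an eigenvalue of $J$ satisfies $\lambda>-\beta/2$.

**Assumption 3.** If $l<N$, then $(\gamma+\beta/2)I+cA_{22}<0$.

Assumption 3 is the spectral pinning condition of [1]. The remainder bound in Assumption 2 holds for every autonomous Lipschitz $f$ that is $C^2$ near the origin.

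Let $E$ be the real invariant subspace of $J$ belonging to the eigenvalues with real part at least $-\beta/2$. We call these the slow modes. Define
$$\bar\lambda=\max\{x^TJx:\ x\in E,\ \|x\|=1\}.$$
Then $\lambda\le\bar\lambda\le\gamma$. We have $\bar\lambda=\lambda$ whenever the restriction of $J$ to $E$ is normal, for instance when $J$ is symmetric or $\dim E=1$.

Let $\mathcal N_i(T)$ be the number of impulses applied to node $i$ before time $T$. The *impulse rate* of a solution is
$$R=\limsup_{T\to\infty}\frac1T\sum_{i=1}^l\alpha_i\mathcal N_i(T).$$
For unit thresholds, this is the total number of impulses per unit time.

An *ideal policy* assigns to each initial state a locally finite list of impulses, each of the form $x_i\mapsto(1-d')x_i$ with $i\le l$ and $0\le d'\le d_i$. It suffers no delay and may use full knowledge of the model and the state. It is *admissible* if the origin is stable and there are $r,\eta>0$ such that $V(t)\le\eta e^{-\beta t}$ whenever $V(0)\le r$. Our benchmark is
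$$R^*=\inf_{\text{admissible ideal policies}}\ \lim_{r\downarrow0}\ \sup_{V(0)\le r}R.$$

**Remark 1.** Ideal policies include periodic and aperiodic schedules, centralized triggers, and rules that select the pinned nodes with the largest errors, as in [5, 6]. They need not respect the thresholds in (3). The inter-event bound of [1] gives an upper bound on $R$, but that bound tends to infinity with $c$, and [1, 2] give no lower bound on $R^*$.

## 3. Main Results

Set
$$\rho_i=\sqrt{\alpha_i},\qquad y_j=e^{\beta t/2}x_j,\qquad v_j=\|y_j\|,$$
so that the triggering condition becomes $v_i\ge\rho_i$. Let
$$g=\lambda+\tfrac\beta2,\qquad\bar g=\bar\lambda+\tfrac\beta2,\qquad\hat g=\gamma+\tfrac\beta2 .$$
For $0<s\le\hat g$, define $M_s=sI+cA$ and
$$\mathcal C(s)=\max\{w^TM_sw:\ w\in\mathbb R^N,\ |w_i|\le\rho_i\text{ for }i\le l\}.\tag{4}$$
This quantity will govern both the upper and the lower bound. We first describe its maximizer.

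**Lemma 1.** *For $0<s\le\hat g$, there are vectors $u>0$ and $q\ge0$, with $q_j=0$ for $j>l$, such that*
$$M_su=\operatorname{diag}(q)u,\qquad u_i\le\rho_i\ \ (i\le l),\qquad u_i=\rho_i\ \text{ if }q_i>0.\tag{5}$$
*Every such pair satisfies $\mathcal C(s)=u^TM_su=\sum_{i\le l}\alpha_iq_i>0$. Moreover, the principal submatrix of $M_s$ on $Z=\{j:q_j=0\}$, if nonempty, is negative definite.*

*Proof.* The maximum in (4) is attained by Assumption 3. It is positive, as a small multiple of $\mathbf 1$ shows. Taking absolute values of the entries does not decrease the form, so there is a nonzero maximizer $u\ge0$.

We have $(M_su)_j=0$ wherever no constraint is active, and $(M_su)_j\ge0$ otherwise. If $u_j=0$, the first relation forces $u$ to vanish at every neighbor of $j$, and hence everywhere. Thus $u>0$, and $q_j=(M_su)_j/u_j$ gives (5).

For any pair satisfying (5), the symmetric irreducible Metzler matrix $M_s-\operatorname{diag}(q)$ has a positive null vector. By the Perron–Frobenius theorem, it is negative semidefinite with kernel spanned by $u$. Every feasible $w$ therefore satisfies
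$$w^TM_sw\le\sum_{i\le l}\alpha_iq_i=u^TM_su.$$
Finally, $q\ne0$, so no nonzero vector supported on $Z$ lies in that kernel. This proves the last assertion. ∎

Let $(\hat u,\hat q)$ be a pair from Lemma 1 for $s=\hat g$. Fix $\kappa>1$, and introduce the constants
$$\nu=\max_{i\le l}\,(L+2c|a_{ii}|+\hat q_i),\qquad\varepsilon=\kappa\nu\tau,$$
$$\theta=(1+\varepsilon)e^{\beta\tau/2},\qquad\mu=\max_{i\le l}\,(1-d_i+\varepsilon)e^{\beta\tau/2}.$$
We consider delays and initial states satisfying
$$\theta<\kappa,\qquad\mu<1,\qquad\varepsilon\le1-\max_{i\le l}d_i,\tag{6}$$
$$\|x_i(0)\|<\rho_i\ \ (i\le l),\qquad\|x_j(0)\|\le\kappa\hat u_j\ \ (j\le N).\tag{7}$$
Any state whose pinned nodes lie below their thresholds satisfies (7) for some $\kappa$. Condition (6) then holds for all sufficiently small $\tau\ge0$.

To count impulses, we need a lower bound on what each delayed impulse removes. The next lemma supplies it.

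**Lemma 2.** *Under (6) and (7), system (1)–(3) has no Zeno behavior, and*
$$v(t)\le\kappa\hat u,\qquad v_i(t)\le\theta\rho_i\quad(i\le l,\ t\ge0).$$
*Each impulse at node $i$ lowers $v_i$ by at least $(1-\varepsilon)d_i\rho_i$ and leaves $v_i\le\mu\rho_i$. The origin is asymptotically stable.*

*Proof.* Between impulses, Assumption 1 gives $D^+v\le M_{\hat g}v$. Suppose that, before some time $T$, every pinned node satisfies $v_i\le\kappa\rho_i$, and every impulse has lowered the corresponding $v_i$ to a value below $\rho_i$. This holds for small $T>0$.

On the support of $\hat q$, we then have $v_i\le\kappa\hat u_i$. On its complement $Z$, relation (5) gives
$$D^+v_Z\le(M_{\hat g})_{ZZ}\,(v_Z-\kappa\hat u_Z).$$
The matrix is Metzler and all jumps are downward, so comparison yields $v\le\kappa\hat u$ up to time $T$. Since
$$c\sum_{j\ne i}a_{ij}\hat u_j=(\hat q_i-\hat g+c|a_{ii}|)\hat u_i,$$
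it follows that
$$\|\dot x_i(t)\|\le\kappa\nu\rho_ie^{-\beta t/2},\qquad i\le l.\tag{8}$$

Consider an event of node $i$ at time $t_k$, and put $\xi=x_i(t_k)$. The threshold is reached from below, so $\|\xi\|=\rho_ie^{-\beta t_k/2}$. By (8), $\|x_i(t)-\xi\|\le\varepsilon\|\xi\|$ while the impulse is pending. Hence $v_i\le\theta\rho_i$.

The impulse changes $\xi+\delta$ into $(1-d_i)\xi+\delta$, where $\|\delta\|\le\varepsilon\|\xi\|$. It therefore leaves $v_i\le\mu\rho_i$. For $r>\varepsilon$, the angle between $\xi$ and $r\xi+\delta$ is acute, with sine at most $\varepsilon/r$. Thus
$$\frac{\mathrm d}{\mathrm dr}\|r\xi+\delta\|\ge\Big(1-\frac{\varepsilon^2}{r^2}\Big)\|\xi\|.$$
Integrating over $[1-d_i,1]$ and using (6), we obtain
$$\|\xi+\delta\|-\|(1-d_i)\xi+\delta\|\ge d_i\Big(1-\frac{\varepsilon^2}{1-d_i}\Big)\|\xi\|\ge(1-\varepsilon)d_i\|\xi\|.$$
This gives the stated decrement, also for an impulse at time $T$ itself.

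Since $\theta<\kappa$ and $\mu<1$, our supposition persists beyond $T$. By (8), the speed of $y_i$ is bounded independently of $T$, so returning from $\mu\rho_i$ to $\rho_i$ takes at least a fixed positive time. Events cannot accumulate, and the estimates hold for all time.

Finally, no impulse increases $V$, so
$$V(t)\le\min\{V(0)e^{2\gamma t},\ \kappa^2\|\hat u\|^2e^{-\beta t}\}.$$
As in [1, Lemma 2], the first bound controls any finite interval and the second controls the tail. Asymptotic stability follows. ∎

The global constant $\gamma$ can overestimate the growth that the impulses must offset. In the long run, it can be replaced by $\bar\lambda$.

**Lemma 3.** *Under (6) and (7), we have $D^+v\le M_{\bar g}v+o(1)\mathbf 1$ between impulses as $t\to\infty$.*

*Proof.* By Assumption 2 and the boundedness of $y$,
$$\dot y_j=(J+\tfrac\beta2I)y_j+c\sum_ma_{jm}y_m+o(1).\tag{9}$$
Let $\Pi$ be the spectral projection of $J$ with kernel $E$. We show that $\Pi y_j\to0$, and may assume $\Pi\neq0$.

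The spectral radius of $J$ is at most $L$. A suitably scaled Jordan basis therefore gives an inner-product norm $|\cdot|_*$ on the range of $\Pi$, and a constant $b>0$, such that
$$\langle\zeta,(J+\tfrac\beta2I)\zeta\rangle_*\le-b|\zeta|_*^2,\qquad|J\zeta|_*\le(L+(\kappa-1)\nu)|\zeta|_*.$$
Put $Y=\max_j|\Pi y_j|_*$ and $Y_\infty=\limsup_{t\to\infty}Y(t)<\infty$. The coupling contributes a nonpositive term at a maximizing node. Hence $D^+Y\le-bY+o(1)$ between impulses.

For pinned nodes, we also have $|\Pi\dot x_i|_*\le(\kappa\nu Y_\infty+o(1))e^{-\beta t/2}$. Integrating over a delay interval shows that each impulse leaves
$$|\Pi y_i|_*\le\mu Y_\infty+o(1).$$
Fix $z>\mu Y_\infty$. At sufficiently late times, impulses do not increase $\max\{Y,z\}$, while $D^+Y\le-bz/2$ whenever $Y\ge z$. Thus $Y_\infty\le z$. This proves $Y_\infty\le\mu Y_\infty$, and so $Y_\infty=0$.

Splitting $y_j$ into its components in $E$ and in the range of $\Pi$ gives, for a constant $C$,
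$$y_j^TJy_j\le\bar\lambda v_j^2+Cv_j\|\Pi y_j\|.$$
The assertion now follows from (9) when $v_j>0$. When $v_j=0$, it follows from $D^+v_j=\|\dot y_j\|$. ∎

We can now bound the number of impulses generated by the trigger.

**Theorem 1.** *Under (6) and (7), the solution of (1)–(3) satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{i=1}^l\alpha_id_i\,\mathcal N_i(T)\le\frac{\theta^2}{1-\varepsilon}\,\mathcal C(\bar g).\tag{10}$$
*Furthermore, if $(u,q)$ satisfies (5) for $s=\bar g$, then every pinned node with $\theta u_i<\rho_i$ receives only finitely many impulses.*

*Proof.* Lemma 2 gives $v_i\le\theta u_i$ on the support of $q$. On its complement $Z$, Lemma 3 and (5) give
$$D^+v_Z\le(M_{\bar g})_{ZZ}\,(v_Z-\theta u_Z)+o(1)\mathbf 1.$$
This matrix is Metzler and negative definite, and jumps are downward. Consequently, $\limsup_{t\to\infty}v_j(t)\le\theta u_j$ for every $j$. A node that triggers infinitely often must therefore have $u_i\ge\rho_i/\theta$, which proves the second assertion.

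Now consider $U=u^Tv\ge0$. By the symmetry of $M_{\bar g}$,
$$D^+U\le(M_{\bar g}u)^Tv+o(1)=\sum_{i\le l}q_iu_iv_i+o(1)\le\theta\,\mathcal C(\bar g)+o(1).$$
Every impulse lowers $U$. With finitely many exceptions, an impulse at node $i$ lowers it by at least
$$(1-\varepsilon)d_i\rho_iu_i\ge\frac{1-\varepsilon}{\theta}\,\alpha_id_i.$$
Hence
$$0\le U(T)\le\theta\,\mathcal C(\bar g)T-\frac{1-\varepsilon}\theta\sum_{i\le l}\alpha_id_i\mathcal N_i(T)+o(T),$$
and (10) follows. ∎

The same optimization problem limits what any timing rule can achieve.

**Theorem 2.** *There is a unit vector $\xi\in\mathbb R^n$ with the following property. For every admissible ideal policy and all sufficiently small $\delta>0$, the solution starting from $x_1(0)=\dots=x_N(0)=\delta\xi$ satisfies*
$$\sum_{i=1}^l\alpha_i\varphi(d_i)\,\mathcal N_i(T)\ge\mathcal C(g)\,T-O(1)\qquad\text{as }T\to\infty.\tag{11}$$

*Proof.* We first reduce the problem to a positive scalar network. Let $p+1$ be the largest size of a Jordan block of $J$ whose eigenvalue has real part $\lambda$, and put $\omega(t)=(1+t)^pe^{\lambda t}$. The real Jordan form provides a unit vector $\xi$ and a constant $C\ge1$ such that
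$$\|e^{Jt}\|\le C\omega(t),\qquad\|e^{Jt}\xi\|\ge\omega(t)/C,\qquad t\ge0.$$

Fix $\delta$ and the list of impulses that the policy uses for this initial state. Let $\Phi(t,s)$ be the transition matrix of $\dot z=cAz$ subject to the same multiplicative jumps. Its entries are nonnegative, and $z(t)=\Phi(t,0)\mathbf 1$ is positive. Variation of constants gives
$$x_j(t)=\delta z_j(t)e^{Jt}\xi+\int_0^te^{J(t-s)}\sum_m\Phi_{jm}(t,s)\big[f(s,x_m(s))-Jx_m(s)\big]\,\mathrm ds.\tag{12}$$
Define
$$h(t)=\max_j\frac{\|x_j(t)\|}{\delta z_j(t)\omega(t)},\qquad\chi(t)=CL_2(1+t)^p\sqrt{V(t)}.$$
We have $\Phi(t,s)z(s)=z(t)$ and $\omega(t-s)\omega(s)\le(1+s)^p\omega(t)$. The integral in (12) therefore has norm at most
$$\delta z_j(t)\omega(t)\int_0^t\chi h\,\mathrm ds.$$
Thus $h(t)\le C+\int_0^t\chi h\,\mathrm ds$, and Gronwall's inequality gives
$$\int_0^t\chi h\,\mathrm ds\le C\Big(\exp\int_0^\infty\chi\,\mathrm ds-1\Big).$$
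By admissibility and dominated convergence, $\int_0^\infty\chi\,\mathrm ds\to0$ as $\delta\to0$. For small $\delta$, equation (12) then yields
$$\|x_j(t)\|\ge\frac{\delta}{2C}\,z_j(t)e^{\lambda t}.$$
Since $V(t)\le\eta e^{-\beta t}$, the positive vector $\psi(t)=e^{gt}z(t)$ is bounded above. Between impulses, it satisfies $\dot\psi=M_g\psi$.

Take $u$ from Lemma 1 for $s=g$, and set
$$H=\sum_ju_j^2\ln\psi_j.$$
Because $M_g$ is symmetric and Metzler, the arithmetic–geometric mean inequality gives
$$\dot H=\frac12\sum_{j,m}(M_g)_{jm}\Big(u_j^2\frac{\psi_m}{\psi_j}+u_m^2\frac{\psi_j}{\psi_m}\Big)\ge u^TM_gu=\mathcal C(g).$$
The diagonal terms hold with equality, so their sign is immaterial. An impulse at node $i$ lowers $H$ by at most $u_i^2\varphi(d_i)\le\alpha_i\varphi(d_i)$. Since $H(0)=0$ and $H$ is bounded above, we obtain (11). ∎

Combining the two theorems answers the question in the introduction.

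**Corollary 1.** *Suppose $d_i=d$ for all $i\le l$ and $\bar\lambda=\lambda$. Under (6) and (7), the trigger (3) satisfies*
$$R\le\frac{\theta^2}{1-\varepsilon}\,\frac{\mathcal C(g)}d\le\frac{\theta^2}{1-\varepsilon}\,\frac{\varphi(d)}d\,R^*.\tag{13}$$
*In particular, $R\le d^{-1}\ln\frac1{1-d}\,R^*$ when $\tau=0$.*

Thus each threshold $\alpha_i$ acts as the price of an impulse at node $i$. To nearly minimize a weighted impulse count, one takes the thresholds proportional to the weights.

The next theorem shows that the delay-free constant is sharp, and that an actuation delay can remove almost all of the loss.

**Theorem 3.** *Let $n=1$, $f(t,x)=\lambda x$ with $\lambda\ge0$, $l=N\ge2$, $\alpha_i=1$, and $d_i=d$. Then $R^*=Ng/\varphi(d)$, and the following statements hold.*

*(i) Suppose the graph is complete with unit weights, $c>g/d$, and $\tau=0$. If the initial values are distinct and lie in $(0,1)$, then*
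$$R\ge\Big(1-\frac{2d}N\Big)\frac{\varphi(d)}d\,R^*.$$

*(ii) Fix any connected graph and numbers $0<m_-<m_+<1$. Put $T_\tau=\varphi(de^{-\lambda\tau})/g$, and choose $\tau_0>0$ with $\tau_0<T_{\tau_0}$. There are $b,c_0>0$ such that*
$$|R-N/T_\tau|\le e^{-bc}$$
*whenever $c\ge c_0$, $e^{-bc}\le\tau\le\tau_0$, and $x(0)\in[m_-,m_+]^N$. Moreover, $N/T_\tau\to R^*$ as $\tau\to0$.*

*Proof.* The pair $u=\mathbf 1$, $q=g\mathbf 1$ satisfies (5), so $\mathcal C(g)=Ng$. Applying impulses to all nodes simultaneously, with period $\varphi(d)/g$, is admissible. Together with Theorem 2, this determines $R^*$.

(i) Put $S=\sum_jy_j$. All coordinates stay in $(0,1]$, and between events
$$\dot y_i=gy_i+c(S-Ny_i),\qquad\dot S=gS.$$
Differences of coordinates satisfy a homogeneous scalar linear equation. Distinct values therefore remain distinct during the flow, and only one node triggers at the next event.

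At that event, the triggering node has $y_i=1$ and a nonnegative left derivative. Hence
$$\sum_j(1-y_j)=N-S\le g/c<d.$$
Every other coordinate exceeds $1-d$, so the values remain distinct after the jump and the argument repeats. It follows that $N-2d<S\le N$ after the first event. Each impulse removes exactly $d$ from $S$, so
$$d\sum_i\mathcal N_i(T)=g\int_0^TS\,\mathrm dt+S(0)-S(T).$$
Thus $R\ge g(N-2d)/d$, as claimed.

(ii) For $0\le\tau\le\tau_0$, the numbers
$$m_\tau=e^{g\tau}-de^{\beta\tau/2}=e^{g(\tau-T_\tau)}$$
form a compact subset of $(0,1)$. Enlarge $[m_-,m_+]$ within $(0,1)$ so that its interior contains them. Let $\lambda_2$ be the smallest positive eigenvalue of $-A$, and for large $c$ define
$$h=\frac1g\ln\frac1{m_+},\qquad b=\frac{\lambda_2h}2,\qquad\eta=\frac{\sqrt N}{m_-}e^{-2bc},\qquad\sigma=\frac{\varphi(\eta)}g.$$

Call a time $s$ quiet if, just after $s$, no impulse is pending and $y\in[m_-,m_+]^N$. Time zero is quiet. Given a quiet time $s$ at which the mean state is $\bar y$, put $t^*=s+g^{-1}\ln(1/\bar y)$.

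The uncontrolled continuation stays in $(0,1)^N$ before time $s+h$. From then on, it equals $e^{g(t-t^*)}(\mathbf 1+w(t))$ with $\|w(t)\|\le\eta$. Each of its coordinates therefore first reaches $1$ within $\sigma$ of $t^*$. For large $c$, we have $2\sigma<e^{-bc}\le\tau$. Thus all $N$ nodes trigger before any of their impulses is executed.

Each impulse subtracts $de^{\beta\tau/2}$ from its coordinate at a time within $\sigma$ of $t^*+\tau$. The flow changes the state by $O(c\eta)$ during this window, uniformly in $s$ and $\tau$. After its own impulse, each coordinate therefore equals $m_\tau+O(c\eta)$ until the window ends.

For large $c$, no further event occurs in the window, and $t^*+\tau+\sigma$ is quiet. The next value of $t^*$ is $t^*+T_\tau+O(c\eta)$. By induction, $R=N/T_\tau+O(c\eta)$. Since $c\eta=o(e^{-bc})$, the estimate follows. The final limit follows from the definition of $T_\tau$. ∎

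Both parts apply to the same large, strongly coupled complete graph and the same initial state. Without delay, the first impulse pulls the other nodes away from their thresholds, and the nodes act one at a time. With delay, all nodes have committed before the first impulse arrives, and they nearly reproduce the optimal periodic schedule.

**Remark 2 (Delayed competitors).** Suppose that $f(t,a\xi)=\lambda a\xi$ for some unit vector $\xi$ and all small $|a|$. Then the lower bound also covers admissible policies that use the delayed jumps (2), provided each node samples only after its previous impulse. Small solutions starting from $\delta\xi$ have the form $x_j=z_j\xi$. While $z\geq0$, each delay interval satisfies
$$z_i(t_k+\tau)\ge e^{(\lambda-c|a_{ii}|)\tau}z_i(t_k).$$
Each delayed impulse thus acts as an ideal one with gain at most $d_i'=d_ie^{(c|a_{ii}|-\lambda)\tau}$. If every $d_i'<1$, positivity persists, and the argument with $H$ gives (11) with $d_i'$ in place of $d_i$.

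**Remark 3 (Directed graphs).** Corollary 1 has no network-independent analogue for directed graphs. Take the scalar nodes of Theorem 3 with $\tau=0$ and $g<c<g/d$. Let node 1 receive no coupling, and let
$$\dot y_i=gy_i+c(y_1-y_i),\qquad i\ge2.$$
Periodic impulses at node 1 alone are admissible and have rate $g/\varphi(d)$. Under (3), with initial values in $(0,1)$, we eventually have $y_1\ge1-d$ and hence $\dot y_i\ge g-cd$. Therefore $R\ge(N-1)(g-cd)/d$, and $R/R^*$ is unbounded in $N$.

The results also give a criterion for selecting pinned nodes. For unit thresholds, put $u=1$ on the pinned nodes and $u=\mathbf 1+g(-gI-cA_{22})^{-1}\mathbf 1$ on the others. The inverse has nonnegative entries, so $u\ge\mathbf 1$ and (5) holds with $q_i\ge g$ for $i\le l$. Since $\sum_iq_i=\mathbf 1^TM_gu=g\mathbf 1^Tu$, we obtain
$$\mathcal C(g)=gN+g^2\,\mathbf 1^T(-gI-cA_{22})^{-1}\mathbf 1.\tag{14}$$
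The first term is paid however few nodes are pinned. The second is the additional cost of leaving nodes unpinned. Under the hypotheses of Corollary 1 with $\tau=0$, one can minimize (14) over any family of pinned sets satisfying Assumption 3. The resulting rate is within the factor $\varphi(d)/d$ of the best joint choice of a set from that family and a policy.

## 4. Numerical Example

We evaluate the bounds for the eight-node Chua network of [1]. The values below are computed from the formulas, without simulation.

Nodes 1, 2, and 3 are pinned. Each is joined to the five unpinned nodes by edges of weight 30. The parameters are $c=0.05$, $\alpha_i=1$, $\beta=0.2$, $d=0.45$, and $\tau=0.002$. Near the origin, $f(x)=Jx$ with
$$J=\begin{bmatrix}1.2&2.4&0\\1&-1&1\\0&-2.7&0\end{bmatrix}.$$
Outside the central linear region, the upper left entry of the Jacobian is $-0.48$. Assumption 1 holds with $L=4.2$ and $\gamma=2.21$.

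The characteristic polynomial of $J$ is $z^3-0.2z^2-0.9z-3.24$, with roots approximately $1.759$ and $-0.779\pm1.111\,\mathrm i$. Hence $\dim E=1$, $\bar\lambda=\lambda$, and $g\approx1.859$.

Since $cA_{22}\mathbf 1=-4.5\,\mathbf 1$ and $\hat g=2.31$, Assumption 3 holds. Formula (14) gives
$$\mathcal C(g)=8g+\frac{5g^2}{4.5-g}\approx21.41.$$
We also find $\hat q_i\approx10.22$ and $\nu\approx29.42$. With $\kappa=1.1$, we have $\varepsilon\approx0.0647$ and $\theta\approx1.0649$. Condition (6) holds, and (7) covers the initial states with components in $[0,0.5]$ used in [1].

| Quantity | Impulses per unit time |
|---|---|
| Trigger, from the inter-event bound $0.00205$ reported in [1] | at most about $1460$ |
| Trigger, from Theorem 1 | at most $57.8$ |
| Trigger with $\tau=0$, from Theorem 1 | at most $47.6$ |
| Any admissible ideal policy, worst case (Theorem 2) | at least $35.8$ |
| Any admissible delayed policy as in Remark 2, worst case | at least $35.2$ |

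The design in [1] is therefore within a factor of $1.62$ of the centralized delay-free optimum.

If all eight nodes are pinned, then $\mathcal C(g)=8g$, and the delay-free trigger uses at most $33.1$ impulses per unit time. This is less than the worst-case rate of every admissible ideal policy restricted to the original three nodes. In this example, saving actuators necessarily costs impulses.

## 5. Conclusion

We bounded the impulse rate of node-wise event-triggered pinning control from above, and the worst-case rate of every admissible ideal policy from below, using one quadratic optimization problem on the graph. For undirected networks with identity inner coupling and $\bar\lambda=\lambda$, the delay-free trigger is optimal up to the sharp factor $d^{-1}\ln\frac1{1-d}$. The guarantee degrades continuously under small actuation delays. In fully pinned, strongly coupled scalar linear networks, a delay can make the trigger nearly optimal.

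The best factor remains open for general inner coupling matrices and for slow modes with $\bar\lambda>\lambda$. It would also be useful to determine which partially pinned networks benefit from a deliberately introduced delay.
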